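# ON A LEARNING NETWORK WITH FAULTY NEURONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A network of threshold elements, or neurons, followed by a majority element can realize any classification of binary stimuli of length $n$. This is the theorem of Horibe [10]; see also Ablow and Kaylor [2]. Horibe uses $2^q-1$ neurons, where $q$ is the size of the smaller class. A hyperplane can be simulated by two neurons, so the exact hyperplane covers of Aaronson et al. [1] give $O(2^n/n)$ neurons. The recent covers of Johnston [11] give $O(2^n/n^2)$, which is the order of the counting bound.

These networks may decide by a single vote, and then one defective neuron spoils the answer. In this paper we require the answer to remain correct whenever any $k$ neurons fail. Repeating every neuron achieves this with $O((k+1)2^n/n^2)$ neurons. Fourier sampling in the manner of [5] gives $n^{O(1)}(2^n+k2^{n/2})$. We know of no better bounds. Put
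$$m=n-2\log_2(k+1).$$

We show that $O(2^n/m^2)$ neurons suffice for **every** classification, provided $m\ge24\log_2n$ (Theorem 1). Thus $2^{0.49n}$ faults can be tolerated with the order of neuron number that is needed when there are none. We then show that for **almost every** classification the least number of neurons is
$$(1+o(1))\frac{2^n}{nm},$$
whenever $m/\log n\to\infty$ (Theorem 2). Consequently $O(2^n/n^2)$ neurons make the network universal if and only if $k$ grows with an exponent smaller than that of $2^{n/2}$. Finally we observe that a randomized form of Horibe's correction rule finds such a state, without the advance information about a solution that his convergence theorem assumes.

For the worst classification our bounds differ by a factor $O(n/m)$, and we do not determine the constant. No efficient construction is claimed.

## 2. Formulation and definitions.

Let $Q^n=\{0,1\}^n$. A *classification* is a function $f:Q^n\to\{-1,1\}$. Two disjoint stimulus classes can always be extended to a classification, so Theorem 1 applies to them as well.

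A *state* with $N$ neurons, $N$ odd, is a list of vectors $v^1,\dots,v^N\in\mathbb R^{n+1}$. With $G=\{f(x)(x,-1):x\in Q^n\}$, consider the condition

$(\mathrm C_k)$ *For each $g\in G$, at least $(N+1)/2+k$ indices $j$ satisfy $v^j\cdot g>0$.*

Horibe's condition is $(\mathrm C_0)$. Let $N(f,k)$ be the least $N$ for which $(\mathrm C_k)$ can be satisfied. After a small perturbation every neuron is a threshold function $h_j:Q^n\to\{-1,1\}$, and $(\mathrm C_k)$ reads $f\sum_jh_j\ge2k+1$.

A *section* is the zero set in the cube of an affine form $L$ with integer coefficients. The intersection of the cube with any affine subspace is a section, since its affine hull is given by integer equations, and these can be combined into one. In particular the empty set, single points and products of sections are sections.

A *term* is a function $\pm1_A$, where $A$ is a section. Since
$$2\cdot1_{\{L=0\}}=\operatorname{sgn}(1+2L)+\operatorname{sgn}(1-2L),\tag{1}$$
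a sum $S$ of $T$ terms with $fS\ge k+1$ gives $N(f,k)\le2T+1$. The last neuron is constant.

We write $\psi(A)=\sum_{x\in A}\psi(x)$. The norm $\|\psi\|$ is Euclidean, while $\|\psi\|_r$ is the $L^r$ norm for the uniform probability measure. The symbol $\log$ means $\log_2$, and $c,C$ denote positive absolute constants.

We quote one result on sections [11, Theorem 6].

(J) *If $b\ge145$ and $1\le L\le b/128$, every subset of $Q^b$ with at least $2^{b-L}$ points contains a section with at least $b^2/(1000L)$ points.*

## 3. Consistency.

THEOREM 1. *If $n\ge2$ and $m\ge24\log n$, then $N(f,k)\le C\,2^n/m^2$ for every classification $f$.*

We shall add terms greedily, as in the approximation scheme of Jones [12]. The terms come from the following random partition. Let $Z$ be a power of two, and regard $X=Q^d\times\{0,\dots,Z-1\}$ as a cube by binary notation. Choose $w$ uniformly from $\{0,\dots,q-1\}^d$. Then $X$ is partitioned into the sections
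$$H_a=\{(u,z):w\cdot u+qz=a\},\qquad0\le a<q(Z+d).\tag{2}$$

LEMMA 1. *For every real function $\psi$ on $X$,*
$$(1-d/\sqrt q)\,\|\psi\|^2\le\mathbb E\sum_a\psi(H_a)^2\le(1+2^d/q)\,\|\psi\|^2 .$$

*Proof.* The cell of a given point $(u,z)$ contains no other point above $u$. Above any $u'\ne u$ it contains at most one point, and does so with probability at most $1/q$. The middle expression is therefore a quadratic form whose matrix is symmetric and nonnegative, with row sums at most $1+2^d/q$. This proves the upper bound.

Write $e(\xi)=e^{2\pi i\xi}$, $\psi_u(\theta)=\sum_z\psi(u,z)e(\theta z)$ and $\chi(\xi)=\mathbb Ee(\xi w_1)$. The matrix with entries $\mathbb Ee(\xi w\cdot(u-u'))$ is a tensor power, with least eigenvalue $(1-|\chi(\xi)|)^d$. By Parseval's identity,
$$\mathbb E\sum_a\psi(H_a)^2=\int_0^1\mathbb E\Big|\sum_u\psi_u(q\xi)e(\xi w\cdot u)\Big|^2d\xi\ge\int_0^1(1-d|\chi(\xi)|)\sum_u|\psi_u(q\xi)|^2d\xi .$$
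For every $\theta$ we have $\sum_{j=0}^{q-1}|\chi((\theta+j)/q)|^2=1$. Hence the mean of $|\chi|$ over these $q$ points is at most $q^{-1/2}$, and the lower bound follows. q.e.d.

LEMMA 2. *Let $n\ge2$ and $b\ge0$ be integers, and let $0<\rho\le1/8$ satisfy $\rho^22^{n-b}\ge2n^4$. If $\psi$ and $\nu\ge0$ are functions on $Q^n$ with $\|\nu\|_2\le\rho\|\psi\|_2$, then some section $A$ satisfies*
$$|\psi(A)|-\nu(A)\ge c(b+1)^2\|\psi\|_2/\rho .$$

*Proof.* Let $\Pi\ge0$ be the maximum of the left side. Write $Q^n=X\times Q^b$, with $X$ as above and $n^2\le Z<2n^2$. For a section $H$ of $X$ put
$$r^\pm(y)=\pm\psi(H\times\{y\})-\nu(H\times\{y\}),\qquad y\in Q^b .$$
The sum of $r^\pm$ over any section is at most $\Pi$. Thus $r^\pm\le\Pi$. Also, in the range of (J), fewer than $2^{b-L}$ points have $r^\pm>1000L\Pi/b^2$. Summing over integers $L$, and treating $b<145$ trivially, we get
$$\sum_y(r^\pm(y))_+^2\le C2^b\Pi^2/(b+1)^4 .$$
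Moreover $\psi(H\times\{y\})^2\le2\nu(H\times\{y\})^2+2(r^+(y))_+^2+2(r^-(y))_+^2$.

Sum this inequality over $y$ and over the cells (2), with $q=\lceil64\rho^22^d\rceil\ge64n^2$. Lemma 1 gives
$$\tfrac78\|\psi\|^2\le2(1+2^d/q)\rho^2\|\psi\|^2+Cq(Z+d)2^b\Pi^2/(b+1)^4 .$$
The first term on the right is at most $\|\psi\|^2/16$, and $q(Z+d)2^b\le C\rho^22^n$. q.e.d.

LEMMA 3. *Let $n\ge100$ and $b\ge0$ be integers, and let $K\ge n^3$ be an even integer with $K^2n^4\le2^{n-b}$. Let $S_0$ be integer valued, with $\sigma_0=\|(K-fS_0)_+\|_4\le K$. Then we can obtain a function $S$ with $fS\ge K/2$ by adding to $S_0$ at most*
$$C2^n\Big(\frac{\sigma_0}{K(b+1)^2}+\frac1{n^3}\Big)$$
*terms.*

*Proof.* We maintain a function $S$ and an integer $\theta$, initially $S_0$ and $K$. Put $y=(\theta-fS)_+$ and $\sigma=\|y\|_4$, and let $\mathbb E$ denote the mean over the cube. As long as $\sigma>\sqrt K$, we make one of two moves.

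(a) If $\mathbb Ey^3\ge32\sigma^3\sqrt{\sigma/K}$, lower $\theta$ by one. Then $\sigma^4$ falls by at least $\mathbb Ey^3$, so $\sqrt\sigma$ falls by at least $4/\sqrt K$.

(b) Otherwise, Hölder's inequality gives $\mathbb Ey^6\ge\sigma^{12}/(\mathbb Ey^3)^2\ge\sigma^5K/1024$. Adding a term $h$ to $S$ replaces $y^4$ by at most
$$(y-fh)^4\le y^4-4fy^3h+(10y^2+1)|h| .$$
Lemma 2 applies with $\psi=4fy^3$, $\nu=10y^2+1$ and $\rho=88/\sqrt{K\sigma}$. It gives a term that lowers $2^n\sigma^4$ by at least $c(b+1)^2\sigma^3K$. We add this term, and $\sigma$ falls by at least $c(b+1)^2K/2^n$.

Thus (a) occurs at most $K/4$ times, and (b) at most $C2^n\sigma_0/(K(b+1)^2)$ times. At the end $\theta\ge3K/4$, whence
$$\sum_x(K/2-fS)_+\le\sum_x(y-K/4)_+\le64K^{-3}\sum_xy^4\le64\cdot2^n/K .$$
We remove this remaining deficit by terms supported on single points. q.e.d.

*Proof of Theorem 1.* The hypotheses imply $n\ge100$. Apply Lemma 3 with $S_0=0$, $K=2n^3(k+1)$ and $b=\lfloor m/2\rfloor$, and use (1). q.e.d.

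We shall also need the following consequence of Lemma 2.

LEMMA 4. *For large $n$, every integer-valued function $B$ on $Q^n$ is a sum of at most $C(n^22^{n/2}\|B\|_2+n2^n)$ terms.*

*Proof.* Put $\sigma=\|B\|_2$ and $\rho_0=2n^22^{-n/2}$. If $\sigma\ge8$, use Lemma 2 with $b=0$, $\psi=B$, $\nu=1$ and $\rho=\max(\rho_0,1/\sigma)$. Subtracting the resulting term, with the appropriate sign, lowers $\sigma$ by at least $c/(\rho2^n)$.

After at most $C\rho_02^n\|B\|_2$ such steps we have $\sigma\le1/\rho_0$. After at most $Cn2^n$ more we have $\sigma<8$. At most $8\cdot2^n$ single points complete the sum. q.e.d.

## 4. On the exact number of neurons.

THEOREM 2. *Let $k=k(n)\ge0$ satisfy $m/\log n\to\infty$. Then all but a fraction $o(1)$ of the classifications satisfy*
$$N(f,k)=(1+o(1))\frac{2^n}{nm}.$$

For the upper bound we show that the signs of a sum of independent random terms form a nearly uniform pattern, in the sense of Hamming distance. The sizes of the terms are scheduled so that each carries almost $nm$ bits about the final pattern. Similar schedules are used for sparse regression codes with Gaussian entries [14]. The martingale of product measures in Lemma 8 is in the spirit of stochastic localization [8].

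Fix $0<\varepsilon<1/10$. A quantity is called *negligible* if it is $O(n^{-A})$ for every fixed $A$.

The first two lemmas show that two random sections very seldom have a large intersection. The first uses Odlyzko's observation [13] that a subspace of dimension $i$ contains at most $2^i$ binary vectors, and the Hölder argument for Halász's inequality in [9].

LEMMA 5. *Let $d$ be large, let $q>d$ be prime, and let $j\le(1-\varepsilon)d$ and $r=\lceil\log^2d\rceil$. A uniformly random binary $j\times d$ matrix has rank at most $j-r$ over $\mathbb F_q$ with probability at most $2^{-(1-\varepsilon/2)dr}$.*

*Proof.* Let $\mathcal A$ be the event that some set of at most $\sqrt d$ rows has rank deficiency at least $r'=(1-\varepsilon/4)r$. Choosing these rows, and a basis among them, gives
$$\Pr(\mathcal A)\le(2d+1)^{\sqrt d}\,2^{-(d-\sqrt d)r'}=2^{-(1-\varepsilon/4-o(1))dr}.$$

In the remaining case, choose $j$ columns that span the column space, in at most $2^d$ ways, and condition on them. Let $\kappa_1,\dots,\kappa_j\in\mathbb F_q^r$ be the columns of a matrix whose rows span an $r$-dimensional subspace of their left kernel. Since $\mathcal A$ is excluded, we need only consider the case in which deleting any $\sqrt d$ or fewer of the $\kappa_i$ leaves rank at least $h=\lceil\varepsilon r/4\rceil$. We can then select $l=2\lceil d^{1/3}\rceil$ disjoint independent sets, each of $h$ vectors $\kappa_i$.

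For a fresh random column $y$, Fourier inversion and Hölder's inequality over these sets give
$$\Pr\Big(\sum_iy_i\kappa_i=0\Big)\le\mathbb E_{\xi\in\mathbb F_q^r}\prod_i\Big|\cos\frac{\pi\,\xi\cdot\kappa_i}q\Big|\le\Big(2^{-l}\binom l{l/2}\Big)^h\le l^{-h/2}.$$
At least $\varepsilon d$ fresh columns must satisfy this equation. So this case has probability at most $2^dl^{-h\varepsilon d/2}$, which is smaller than $2^{-dr}$. q.e.d.

LEMMA 6. *Let $d\sim n$, and let $q$ be prime, with $\log q/\log n\to\infty$ and $\log q\le(1-\varepsilon)d$. Put $s=2^d/q$, and define the negligible number $\tau$ by*
$$\log(1/\tau)=\min\big(\sqrt{\log q\log d},\ \log^{3/2}d\big).$$
*Let $U=\{u\in Q^d:w\cdot u\equiv a\pmod q\}$, with $(w,a)$ uniform in $\mathbb F_q^{d+1}$, and let $U'$ be an independent copy. Except with negligible probability, $U$ is regular, by which we mean that*
$$|U|\le(1+\varepsilon/2)s,\qquad\Pr\nolimits_{U'}(|U\cap U'|\ge\tau s)\le q^{-(1-3\varepsilon/2)d}.$$

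*Proof.* The events $u\in U$ are pairwise independent, which gives the first assertion.

Put $j=\lfloor(1-\varepsilon)d\rfloor$ and $r=\lceil\log^2d\rceil$. By the rank of a tuple of points $u$ we mean the rank of the vectors $(u,1)$ over $\mathbb F_q$. Let $Y_i$ count the ordered $i$-tuples in $U$ of rank exactly $i-r$. Lemma 5 gives
$$\mathbb EY_i\le s^iq^r2^{-(1-\varepsilon/2)dr}\le s^i2^{-\varepsilon dr/2}\qquad(i\le j).$$
Since $\log(1/\tau)=o(r)$, we have $\sum_{i\le j}Y_i/(\tau s)^i\le1/2$ except with negligible probability. Fix such a $U$ with $|U|\le2s$.

A $j$-tuple of rank at most $j-r$ has an initial segment counted by some $Y_i$. Thus, if $|U\cap U'|\ge\tau s$, then $U\cap U'$ contains at least $(\tau s)^j/2$ tuples of length $j$ and rank greater than $j-r$. The expected number of these tuples is at most $(2s)^jq^{-(j-r)}$. The probability in question is therefore at most
$$2(2/\tau)^jq^{-(j-r)}=q^{-(1-\varepsilon-o(1))d}.\qquad\text{q.e.d.}$$

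Now let $X$ have $D\le2^n$ points. Let $F$ be a function on $\{-1,1\}^X$ that changes by at most one when one coordinate changes. For $M\in(-1,1)^X$, let $F[M]$ be its mean under the product measure with coordinate means $M_x$. Under any product measure $\operatorname{Var}F\le D$, by the Efron–Stein inequality.

LEMMA 7. *Let $\theta\to0$ and $\Gamma/n\to\infty$. Let $\Delta$ be a random vector in $\mathbb R^X$ with the same law as $-\Delta$. Put $\beta_x=\Delta_x/\sqrt{1-M_x^2}$, and let $\beta'$ be an independent copy of $\beta$. Suppose that*
$$|\Delta_x|\le\theta(1-|M_x|),\qquad\|\beta\|^2\le2(1-\varepsilon)\Gamma,\qquad\Pr\Big(\sum_x|\beta_x\beta'_x|>\theta\Big)\le e^{-\Gamma}.$$
*Then, with $\kappa_{xy}=\mathbb E\beta_x\beta_y$ and $n$ large,*
$$\big|\mathbb EF[M+\Delta]-F[M]\big|\le C\Big(D\sum_{x\ne y}\kappa_{xy}^2+\theta D\sum_x\kappa_{xx}^2\Big)^{1/2}+2^{-n}.$$

*Proof.* Let $f$ have the product law with means $M$. The variables $\xi_x=(f_x-M_x)/\sqrt{1-M_x^2}$ are independent, with mean zero and variance one. The law with means $M+\Delta$ has density $W_\beta=\prod_x(1+\beta_x\xi_x)$, and $|\beta_x\xi_x|\le\theta$.

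For $s=\varepsilon/4$, Taylor's formula gives
$$\mathbb E_fW_\beta^{1+s}\le\exp\big((1+O(\theta))s(1+s)\|\beta\|^2/2\big)\le e^{s(1-2\varepsilon/3)\Gamma}.$$
Let $W^*_\beta$ equal $W_\beta$ where $W_\beta\le e^{(1-\varepsilon/2)\Gamma}$, and zero elsewhere. Then $\mathbb E_f(W_\beta-W^*_\beta)\le\zeta:=e^{-\varepsilon^2\Gamma/24}$. Put $Y=\mathbb E_\beta W^*_\beta$.

Write $A=\sum_x\beta_x\beta'_x$ and $B=\sum_x(\beta_x\beta'_x)^2$. If $\sum_x|\beta_x\beta'_x|\le\theta$, then
$$\mathbb E_fW^*_\beta W^*_{\beta'}\le\prod_x(1+\beta_x\beta'_x)\le1+A+\tfrac12(A^2-B)+C\theta(A^2+B).$$
The other pairs have probability at most $e^{-\Gamma}$. For them the left side is at most $e^{(1-\varepsilon/2)\Gamma}$, and the right side is $O(\Gamma^2)$ in absolute value.

Now $\mathbb EA=0$, $\mathbb E(A^2-B)=\sum_{x\ne y}\kappa_{xy}^2$ and $\mathbb EB=\sum_x\kappa_{xx}^2$. Since $\mathbb E_fY\ge1-\zeta$, it follows that
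$$\mathbb E_f(Y-1)^2\le C\Big(\sum_{x\ne y}\kappa_{xy}^2+\theta\sum_x\kappa_{xx}^2+\zeta\Big).$$
We may assume $F[M]=0$. Then $|F|\le D$ and $\mathbb E_fF^2\le D$, so
$$|\mathbb EF[M+\Delta]|\le\big(D\,\mathbb E_f(Y-1)^2\big)^{1/2}+D\zeta.$$
As $\Gamma/n\to\infty$, the contributions of $\zeta$ are below $2^{-n}$. q.e.d.

The next lemma is the main step. Put
$$\ell=\lceil10\log n\rceil,\qquad X=Q^{n-\ell},\qquad D=|X|,\qquad K=2\max\big(k+1,\lceil2^{2\varepsilon n}\rceil\big).$$

LEMMA 8. *Under the hypothesis of Theorem 2, for all but a fraction $n^{128}/D$ of the functions $f:X\to\{-1,1\}$ there is a sum $S$ of at most $(1+C\varepsilon)D/(nm)$ terms with*
$$\|S\|_\infty\le n^{13}K,\qquad\|(K-fS)_+\|_4=O(K/n^3).$$

*Proof.* Put
$$R=n^{12}K,\qquad\eta=n^{-64},\qquad\mu=\log(D/R^2),\qquad\Gamma=(1-2\varepsilon)n\mu\ln2 .$$
Then $1/R$ is negligible and $\mu=\min(m,(1-4\varepsilon)n)-O(\log n)$. All estimates below are uniform in the step number $i$.

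*Step 1. The random sum.* Let $\Phi$ be the standard normal distribution function. Define
$$P(s,t)=2\Phi(s/\sqrt t)-1,\qquad V(s,t)=\frac{(\partial_sP)^2}{1-P^2},$$
and let $\mathcal H(s,t)$ be the entropy, in natural units, of a sign with mean $P(s,t)$. Then
$$\partial_tP=\tfrac12\partial_s^2P,\qquad\tfrac12\partial_s^2\mathcal H-\partial_t\mathcal H=-\tfrac12V,\qquad V\le C/t,\qquad|\partial_sV|\le Ct^{-3/2}.$$
Both $P$ and $\mathcal H$ are functions of $s/\sqrt t$ with rapidly decreasing derivatives. So if $\Psi$ is either of them, $t\ge2$, $|h|\le1$ and $0\le p\le1$, then
$$\Psi(s+h,t-p)-\Psi(s,t)=h\,\partial_s\Psi+\tfrac12h^2\partial_s^2\Psi-p\,\partial_t\Psi+O\big(t^{-3/2}(|h|+p)\big).\tag{3}$$

Write $X$ as in (2), with $n^2\le Z<2n^2$. Start from $S_0=0$ and $t_0=R^2$. At step $i$ take a section $H$ from (2), with modulus $q_i$ and with $w,a$ uniform. Let $h_i=\pm1_H$ with a fair sign. All these choices are independent. Each point lies in $H$ with probability $p_i=1/(q_i(Z+d))$. Set
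$$S_{i+1}=S_i+h_i,\qquad t_{i+1}=t_i-p_i.$$

The moduli are deterministic and are defined recursively. The number $\bar V_i=\mathbb EV(S_i(x),t_i)$ does not depend on $x$. By the prime number theorem we can choose a prime $q_i$ with
$$p_iD(\bar V_i+\varepsilon R^{-2})=(1+o(1))\,2(1-3\varepsilon)\Gamma.\tag{4}$$
Stop at the first $T$ with $t_T\le\eta^2R^2$. Throughout the process $V\le V^*:=C(\eta R)^{-2}$, and so
$$p_iDV^*\le n^{O(1)},\qquad\log q_i=\mu+O(\log n).\tag{5}$$

Sum the expectations of (3) for $\Psi=\mathcal H$. Since $\sum p_i\le R^2$, the total remainder is negligible, and $\sum p_i\bar V_i\le2\ln2+o(1)$. Summing (4) now gives
$$T\le(1+C\varepsilon)D/(nm).$$
The Berry–Esseen and Bernstein inequalities give
$$\Pr(|S_T(x)|\le s)\le C(s+1)/R,\qquad\Pr(\|S_T\|_\infty>nR)\le2De^{-n^2/3}.\tag{6}$$

*Step 2. Replacing the terms by nearly isotropic vectors.* Fix a step and drop its index from $h,p,q$. The matrix $\Sigma=\mathbb Ehh^{\mathsf T}$ has trace $pD$. By Lemma 1 its eigenvalues are at least $p(1-d/\sqrt q)$. Hence $\hat h=\sqrt p\,\Sigma^{-1/2}h$ has covariance $pI$, and
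$$\mathbb E\|h-\hat h\|^2=2pD-2\sqrt p\operatorname{tr}\Sigma^{1/2}\le2pDd/\sqrt q .$$

The section $H$ projects injectively into a set $U$ as in Lemma 6, and $2^d/q\sim pD$. Call the step *good* if $U$ is regular and
$$\|h-\hat h\|\le\tau\sqrt{pD},\qquad\sum_{x\in H}V(S_i(x),t_i)\le(1+\varepsilon)pD(\bar V_i+\varepsilon R^{-2}).\tag{7}$$
This does not depend on the sign of $h$.

We claim that a step is bad with negligible probability. Lemma 6 and Markov's inequality dispose of all but the last condition. For that one, note that two given points $x\ne y$ both lie in the $j$th section with probability at most $p_j/q_j$. So $(h_j(x),h_j(y))$ can be coupled with an independent pair having the same marginals, with failure probability $O(p_j/q_j)$. Doing this independently for each $j<i$ changes $S_i(x)$ and $S_i(y)$ by centered variables of variance $O(R^2/\min_jq_j)$.

The bounds on $V$ and $\partial_sV$ now show that the covariance of $V(S_i(x),t_i)$ and $V(S_i(y),t_i)$ is a negligible multiple of $R^{-4}$. Also $1/(pD)$ is negligible. Chebyshev's inequality, applied for each fixed $H$ with $|H|\le(1+\varepsilon)pD$, proves the claim.

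Put $\tilde h=\hat h$ on a good step, and $\tilde h=0$ otherwise. We have $\mathbb E\|h\|^4\le\mathbb E|U|^2=O(p^2D^2)$. Hence, by the Cauchy–Schwarz inequality,
$$\frac{\mathbb E\|h-\tilde h\|^2}{pD}\quad\text{and}\quad\frac{\mathbb E\big(\|\hat h\|^2\,1_{\rm bad}\big)}{pD}\quad\text{are negligible.}\tag{8}$$

*Step 3. A martingale that follows the signs.* Write $P_i(x)=P(S_i(x),t_i)$ and $P'_i(x)=\partial_sP(S_i(x),t_i)$. Define $M_0=0$ and
$$M_{i+1}(x)=M_i(x)+P'_i(x)\tilde h_i(x),$$
except that coordinate $x$ is frozen for ever as soon as $|P_i(x)|>1-\eta$ or $|M_i(x)-P_i(x)|>\eta^2$. Each increment is at most $\sqrt{V^*}(1+\tau\sqrt{p_iD})$ in absolute value, which is negligible. In particular $|M_i(x)|\le1-\eta/2$ always.

Choose $x\in X$ uniformly, independently of everything else, and suppress it from the notation. By (3), the difference $P_i-\sum_{j<i}P'_j\tilde h_j$ equals the martingale
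$$\sum_{j<i}\Big(P'_j(h_j-\tilde h_j)+\tfrac12\partial_s^2P(S_j,t_j)(h_j^2-p_j)\Big)$$
plus remainders whose absolute values have negligible expected sum. By (8) and $\sum p_j\le R^2$, the martingale has negligible second moment. By Doob's inequality, the difference stays below $\eta^2$ in absolute value, except with negligible probability.

Let $\iota$ be the first $i$ with $|P_i|>1-\eta$, or $T$ if there is none. We have just shown that $\mathbb E|M_T-P_\iota|=O(\eta^2)$. By (3), the sequence $P_i$ is itself a martingale up to the same remainders. Therefore
$$\mathbb EP_\iota P_T\ge\mathbb EP_\iota^2-O(\eta)\ge\mathbb EP_T^2-O(\eta).$$
If $\gamma$ is an independent standard normal variable, (6) gives
$$\mathbb E(1-|P_T|)=\Pr(|S_T|<\sqrt{t_T}\,|\gamma|)=O(\eta).$$
Together these estimates yield
$$\mathbb E\big(M_T\operatorname{sgn}S_T\big)\ge1-O(\eta).\tag{9}$$

*Step 4. The mixture stays nearly uniform.* Condition on the steps before $i$. We apply Lemma 7 to $M=M_i$ and the symmetric vector $\Delta=M_{i+1}-M_i$, with a suitable negligible $\theta$. The first hypothesis was checked in Step 3.

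On unfrozen coordinates $1-M_i^2\ge(1-2\eta)(1-P_i^2)$. Hence
$$\beta_x^2\le(1+O(\eta))V(S_i(x),t_i)\tilde h(x)^2.$$
The second hypothesis follows from (4), (5) and (7).

For two independent good choices of the step, (7) gives
$$\sum_x|\beta_x\beta'_x|\le CV^*\big(|U\cap U'|+\tau pD\big).$$
If either choice is bad, the sum is zero. By Lemma 6 and (5), the sum is negligible outside an event of probability at most $q^{-(1-3\varepsilon/2)d}\le e^{-\Gamma}$. This is the third hypothesis.

Let $\tilde\Sigma$ be the conditional covariance of $\tilde h$. The eigenvalues of $pI-\tilde\Sigma$ lie in $[0,p]$. Write its trace as $\delta pD$, so that $\mathbb E\delta$ is negligible by (8). Then
$$\sum_{x\ne y}\kappa_{xy}^2\le C(V^*)^2\delta p^2D\le\delta\,n^{O(1)}/D,\qquad\sum_x\kappa_{xx}^2\le n^{O(1)}/D .$$
Lemma 7 shows that $\mathbb EF[M_{i+1}]-\mathbb EF[M_i]$ is negligible. Since $T\le D$, we conclude that
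$$F[0]\le\mathbb EF[M_T]+\eta D\tag{10}$$
for every $F$ as in Lemma 7.

*Step 5. Conclusion.* Take
$$F(f)=\min_S\sum_x\Big(\frac{(K-f(x)S(x))_+}{2nR}\Big)^4,$$
where $S$ ranges over the sums of at most $T$ terms with $\|S\|_\infty\le nR$. Every summand lies in $[0,1]$, so $F$ is admissible in (10).

Draw $f$ from the product measure with means $M_T$, and use $S_T$ as a candidate for $S$. By (9), the expected fraction of points with $fS_T\le0$ is $O(\eta)$. Together with (6), this gives
$$\mathbb EF[M_T]/D\le C\frac KR\Big(\frac K{2nR}\Big)^4+O(\eta)=O(\eta).$$
By (10) and Chebyshev's inequality, a uniformly random $f$ has $F(f)=O(\eta D)$ except with probability $1/(\eta^2D)$. For such $f$ the minimizing $S$ satisfies
$$\|(K-fS)_+\|_4=O(nR\eta^{1/4})=O(K/n^3).\qquad\text{q.e.d.}$$

*Proof of Theorem 2.* Sufficiency.

Write the points of $Q^n$ as $(x,y)\in X\times Q^\ell$. For almost every $f$, Lemma 8 applies to all the $2^\ell$ functions $f(\cdot,y)$. Let $S(\cdot,y)$ be the resulting sums. Together they have $N_1\le(1+C\varepsilon)2^n/(nm)$ terms.

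Formula (1) would use two neurons for each term. We use only one. For a term $\sigma1_{\{L=0\}}$ of $S(\cdot,y_0)$, where $\sigma=\pm1$, take the neuron
$$\sigma\operatorname{sgn}\big(2\ell\omega L(x)+1-2\operatorname{dist}(y,y_0)\big),$$
where $\omega=\pm1$ and dist is the Hamming distance. With $\operatorname{sgn}0=0$, its output equals
$$2\sigma1_{\{L(x)=0\}}1_{\{y=y_0\}}-\sigma1_{\{L(x)=0\}}+\sigma\omega\operatorname{sgn}L(x).$$
The sum of these neurons is therefore $2S(x,y)+B(x)$, where $B$ does not depend on $y$. Choosing the signs $\omega$ at random shows that we may assume
$$\|B\|_2\le2^\ell n^{13}K+\sqrt{N_1}\le2^{n/2}.$$

Adding a constant neuron if $N_1$ is odd, we make all values of $B$ even. By Lemma 4, applied on $X$, the function $-B/2$ is a sum of $O(n^22^{n-\ell/2})=O(2^n/n^3)$ terms. These cancel $B$ by means of (1).

Next, Lemma 3 with $b=0$ adds $O(2^n/n^3)$ terms to $S$ and makes $fS\ge K/2\ge k+1$. We realize these by (1) as well, and add a last constant neuron. Thus
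$$N(f,k)\le(1+C\varepsilon+o(1))\,2^n/(nm).$$

Necessity.

On $s$ points of $\mathbb R^n$ there are at most $2s^n$ threshold functions [6]. Hence there are at most $2^{2n^2+2}$ pairs of threshold functions on $Q^n$. Following the sampling argument of Dudley [7], draw $s=\lceil2n^22^m\rceil$ random points. A pair that differs at more than $(k+1)^2=2^{n-m}$ points agrees on the sample with probability at most $e^{-2n^2}$. We may therefore fix a sample on which no such pair agrees.

Call $f$ *typical* if $|\langle f,h-h'\rangle|\le4n(k+1)$ for all threshold functions $h,h'$ that agree on the sample. By Hoeffding's inequality each pair violates this with probability at most $2e^{-2n^2}$. So almost every $f$ is typical.

Let $N\le N_0=(1-\varepsilon)2^n/(nm)$. Suppose that typical $f,f'$ have states $(h_j),(h'_j)$ with $N$ neurons satisfying $(\mathrm C_k)$, and that $h_j=h'_j$ on the sample for every $j$. Then
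$$4(2k+1)\operatorname{dist}(f,f')\le\Big\langle f-f',\sum_j(h_j-h'_j)\Big\rangle\le8Nn(k+1).$$
Hence $\operatorname{dist}(f,f')\le2^{n+1}/m$. A Hamming ball of this radius contains $2^{o(2^n)}$ functions. The number of typical $f$ with $N(f,k)\le N_0$ is therefore at most
$$N_0(2s^n)^{N_0}2^{o(2^n)}=2^{(1-\varepsilon+o(1))2^n}.$$
Since $\varepsilon$ is arbitrary, the theorem follows. q.e.d.

COROLLARY. *If $k=\lfloor2^{\alpha n}\rfloor$ with fixed $0\le\alpha<1/2$, then $\max_fN(f,k)$ has order $2^n/n^2$, and almost every $f$ satisfies*
$$N(f,k)\sim\frac1{1-2\alpha}\cdot\frac{2^n}{n^2}.$$
*For an arbitrary sequence $k=k(n)$, we have $\max_fN(f,k)=O(2^n/n^2)$ if and only if*
$$\limsup_{n\to\infty}\frac{\log(k+1)}n<\frac12 .$$

*Proof.* Only the necessity of the last condition needs comment. Suppose it fails. Since $N(f,k)$ is nondecreasing in $k$, we may pass to a subsequence and decrease $k$ so that $\sqrt n\le m=o(n)$. Theorem 2 then shows that $n^22^{-n}\max_fN(f,k)$ is unbounded. q.e.d.

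## 5. A convergence theorem.

The algorithm of [10] must be told, for each stimulus, which neurons of some solution answer it correctly. Bláha [3] pointed to stochastic training for these networks. The following rule needs no such information and also reaches the states constructed above.

(A) *Start with all $v^j=0$. When $g_t\in G$ is presented, let $I_t=\{j:v^j\cdot g_t>0\}$. If $|I_t|<(N+1)/2+k$, choose uniformly a set $J_t$ of $(N+1)/2+k-|I_t|$ neurons outside $I_t$, and add $g_t$ to $v^j$ for each $j\in J_t$.*

THEOREM 3. *Suppose that some state with $N$ neurons satisfies $(\mathrm C_k)$. Then with probability one* (A) *makes finitely many corrections, even if each stimulus is chosen with knowledge of the past. If every stimulus occurs infinitely often, the final state satisfies $(\mathrm C_k)$.*

*Proof.* Block and Levin [4] proved that, for a finite set $G$, all sequences with $v_0=0$ and $v_{i+1}=v_i+g_i$, where $g_i\in G$ and $v_i\cdot g_i\le0$, stay in a bounded set depending only on $G$. This applies to every neuron.

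Let $(\tilde v^j)$ satisfy $(\mathrm C_k)$, scaled so that every positive value $\tilde v^j\cdot g$ is at least one. Then $|\sum_j\tilde v^j\cdot v^j|<L/2$ at all times, for some fixed integer $L$.

Call a correction *proper* if $\tilde v^j\cdot g_t>0$ for all $j\in J_t$. A proper choice always exists, so each correction is proper with conditional probability at least $2^{-N}$. A proper correction raises the above sum by at least one, so $L$ of them cannot occur in succession. The probability of at least $iL$ corrections is therefore at most $(1-2^{-NL})^i$, which tends to zero. The last assertion is immediate. q.e.d.
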